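\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Assumpt}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Rmq}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[The exact decay rate of the eigenvalues of SIR]{The exact decay rate of the eigenvalues of sliced inverse regression and the number of directions recovered by nearest neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many directions sliced inverse regression (SIR) can recover from a noisy scalar response. For $d$ standard normal predictors, an arbitrary $L$-Lipschitz link and additive normal noise of variance $\sigma^2$, the largest possible value of the $N$-th eigenvalue of $\Cov(\E(X\vert Y))$ is $e^{-\theta N}$ up to powers of $N$, where $\cosh\theta=1+\sigma^2/L^2$. If nonlinear features of the predictors are allowed, it is exactly $(L^2/(L^2+\sigma^2))^N$. Consequently, SIR estimators with few degrees of freedom relative to $d$ recover at most $\theta^{-1}\log(n/d)+O(\log\log n)$ directions from $n$ observations. A nearest neighbors estimator with no tuning parameter reaches this number for the most favourable links.

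\bigskip

\noindent R{\tiny \'ESUM\'E}. Nous d\'eterminons le taux exact de d\'ecroissance exponentielle des plus grandes valeurs propres possibles de la r\'egression inverse par tranches, pour un lien lipschitzien et un bruit gaussien. Nous en d\'eduisons le nombre de directions que cette m\'ethode peut retrouver, et nous montrons qu'un estimateur par plus proches voisins atteint ce nombre.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Sliced inverse regression (SIR), due to Li \cite{li91}, replaces a $d$-dimensional predictor $X$ by a few linear combinations of its coordinates without fitting a regression function. We consider the additive form of Li's model,
\begin{equation}\label{mod}
Y=F(\beta_1^\top X,\ldots,\beta_N^\top X)+\sigma\varepsilon,
\end{equation}
where $Y$ is real, $1\leqslant N<d$, the link $F$ is unknown, and the orthonormal vectors $\beta_1,\ldots,\beta_N$ span the effective dimension reduction (EDR) space. SIR estimates this space by the leading eigenvectors of an estimate of $\Lambda=\Cov(\E(X\vert Y))$. That matrix has been estimated by slicing \cite{hsing92,li91,zhu95}, kernels \cite{zhu96}, wavelets \cite{nkou22} and nearest neighbors \cite{hsing99}. Recently, Bengono Mintogo, Nkou and Nkiet \cite{bnn} proposed a $k$-nearest neighbors ($k$-NN) kernel estimator in order to avoid choosing a bandwidth.

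Whichever smoother is used, recovering the EDR space rests on the assumption that the $N$-th eigenvalue $\nu_N$ of $\Lambda$ is positive, and the risk is governed by $d/(n\nu_N)$, see \cite{htl,lin21}. How large $\nu_N$ can be therefore decides what these estimators can achieve. Huang, Tian and Lin \cite{htl} raised this question in order to explain the old observation that SIR seldom finds more than four directions. Under a stability condition on the inverse regression curve, they proved $\nu_N\leqslant C(\log N)/N$. Their simulations showed a much faster decay, and they proved that $\nu_N\leqslant Ce^{-cN}$ with high probability when the noise is bounded and $F$ is drawn from a Gaussian process with squared exponential covariance. This says nothing about a given link, and it does not identify the rate.

In this paper, we show that normal noise forces exponential decay for \emph{every} Lipschitz link, and we find the exact rate. For standard normal predictors, the supremum over $L$-Lipschitz links satisfies
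\begin{equation}\label{law}
\lim_{N\to\infty}\frac1N\log\sup_F\nu_N=-\operatorname{arccosh}\Big(1+\frac{\sigma^2}{L^2}\Big).
\end{equation}
We also obtain the best possible bound on each eigenvalue for the nonlinear version of SIR \cite{lee13}. We then deduce how many directions can be estimated, and construct a nearest neighbors estimator which attains this number.

The bound on the first eigenvalue is known. It follows from the inequality of Klartag and Ordentlich \cite[Theorem 1.1]{ko} for the maximal correlation, proved by differentiating along the heat flow as in \cite{kp}. We use the same flow, with exponential weights in the manner of Davies \cite{davies} and the comparison of Dirichlet forms under contractions used by Milman \cite{milman}. The difficulty with higher eigenvalues is that the eigenfunctions change along the flow, so bounds valid at each instant cannot simply be integrated. We overcome it by constructing a solution of the heat equation which loses the same proportion of its energy on each nodal interval. To our knowledge, the resulting sharp bounds beyond the first eigenvalue are new.

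Section \ref{est} defines the estimators, and Section \ref{res} states the assumptions and results. Section \ref{num} gives numerical values of the rates. The proofs are in Section \ref{proofs}.

\section{Estimation by local averaging}\label{est}

\subsection{The matrix to be estimated}
We write $\mu_j(M)$ for the $j$-th largest eigenvalue of a symmetric matrix $M$, and put
\[
R(y)=\E(X\vert Y=y),\qquad \Lambda=\Cov(R(Y)),\qquad \nu_j=\mu_j(\Lambda).
\]
If $X$ is standard normal, its component orthogonal to the EDR space is independent of $(Y,\beta_1^\top X,\ldots,\beta_N^\top X)$. The range of $\Lambda$ then lies in the EDR space, and we choose the basis so that $\Lambda\beta_j=\nu_j\beta_j$ for $j\leqslant N$.

Nonlinear SIR replaces $X$ by a square integrable vector of features $\psi(X)\in\R^p$, and $\Lambda$ by $\Lambda_\psi=\Cov(\E(\psi(X)\vert Y))$.

\subsection{The estimators}
Let $(X^{(i)},Y_i)$, $1\leqslant i\leqslant n$, be independent copies of $(X,Y)$, with $n\geqslant3$. Given an $n\times n$ matrix of weights $S$ which depends only on $Y_1,\ldots,Y_n$, we set
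\begin{equation}\label{hat}
\widehat R_i=\sum_{l=1}^nS_{il}X^{(l)},\qquad \widehat\Lambda_n=\frac1n\sum_{i=1}^n\widehat R_i\widehat R_i^\top,\qquad W=S^\top S.
\end{equation}
The slicing estimator and the estimators of \cite{bnn,zhu96} have this form. Let $\widehat P_m$ be the orthogonal projector onto $m$ leading eigenvectors of $\widehat\Lambda_n$, and $P$ the one onto the EDR space. As in \cite{bnn}, the error is measured by $\mathcal D^2=\Tr[(P-\widehat P_N)^2]$.

Our estimator lets the number of neighbors decrease in the tails. If $Y_i$ has rank $r$ in the sample, we take for $\widehat R_i$ the mean of the $X^{(l)}$ over the
\begin{equation}\label{kr}
k_r=\big\lceil\min(r,n+1-r)/\log^4n\big\rceil
\end{equation}
responses $Y_l$ nearest to $Y_i$, including $Y_i$ itself.

\begin{Rmq}
This rule involves no bandwidth, no trimming and no knowledge of $L$ or $\sigma$. It is designed for asymptotic purposes, and the power of the logarithm has not been optimized.
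\end{Rmq}

\section{Spectral and asymptotic properties}\label{res}

\subsection{Assumptions}

\begin{Assumpt}\label{a1}
The link $F:\R^N\to\R$ is $L$-Lipschitz for the Euclidean norm, with $L>0$.
\end{Assumpt}
\begin{Assumpt}\label{a2}
$\sigma>0$, and $\varepsilon$ is standard normal and independent of $X$.
\end{Assumpt}
\begin{Assumpt}\label{a3}
$X$ is centered and is the image of a standard normal vector, of any dimension, under a $1$-Lipschitz map.
\end{Assumpt}
\begin{Assumpt}\label{a4}
$X$ has the distribution $\mathcal N(0,I_d)$.
\end{Assumpt}

\begin{Rmq}
Assumption \ref{a3} is weaker than Assumption \ref{a4} and does not require Li's linearity condition. After centering and scaling, it covers uniform laws on cubes and, by \cite{caff}, all strongly log-concave laws. Unlike \cite{bnn,zhu96}, we put no separate condition on $R$ or on the density of $Y$, and we use none of their results.
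\end{Rmq}

\subsection{Results}
Define $\rho\in(0,1)$ and $\theta>0$ by
\[
\rho=\frac{L^2}{L^2+\sigma^2},\qquad \cosh\theta=\frac1\rho .
\]
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $L/\sigma$. We begin with arbitrary features.

\begin{Theo}\label{t1}
Under Assumptions \ref{a1} to \ref{a3}, every $\psi$ with $\Cov(\psi(X))\preceq I_p$ satisfies
\[
\mu_j(\Lambda_\psi)\leqslant\rho^{\,j},\qquad 1\leqslant j\leqslant p.
\]
In particular, $\nu_j\leqslant\rho^{\,j}$ for all $j\leqslant d$. Under Assumption \ref{a4}, equality holds for all $j\leqslant p$ when $F(z)=Lz_1$ and $\psi(X)$ consists of the normalized Hermite polynomials of degrees $1,\ldots,p$ in $\beta_1^\top X$.
\end{Theo}

\noindent Thus the linear model maximizes all the nonlinear canonical correlations between $X$ and $Y$ at once. For ordinary SIR the decay is strictly faster, since $e^{-\theta}<\rho$. The following theorem, which gives \eqref{law}, is our main result.

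\begin{Theo}\label{t2}
\textup{(i)} Under Assumptions \ref{a1} to \ref{a3}, we have, for all $j\leqslant d$,
\[
\nu_j\leqslant Cj^{5/2}e^{-\theta j}.
\]
\textup{(ii)} Under Assumptions \ref{a2} and \ref{a4}, for every $N<d$ there is an $L$-Lipschitz link $F:\R^N\to\R$ such that
\[
\nu_N\geqslant cN^{-6}e^{-\theta N}.
\]
\end{Theo}

\begin{Rmq}\label{laplace}
The upper bounds persist if $Y$ is censored, discretized, transformed or corrupted by further independent noise, since these operations can only decrease $\Lambda$ and $\Lambda_\psi$. Some condition on the noise is necessary, however. If $\varepsilon$ has the Laplace distribution, there are $L$-Lipschitz links with $\nu_N\geqslant cN^{-7}$. This is proved at the end of Section \ref{pt2}. The exponential bound of \cite{htl} concerns bounded noise, so it neither contains nor is contained in Theorem \ref{t2}.
\end{Rmq}

\noindent We turn to estimation. The next two theorems locate the detection threshold for an eigenvalue at $d/n$, up to logarithms, for every link.

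\begin{Theo}\label{t3}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, let $\max(m,N)\leqslant d/10$. Suppose that, for some numbers $a$ and $b$, almost surely
\begin{equation}\label{ab}
0<\mu_1(W)\leqslant a\,\mu_m(W),\qquad \Tr W\leqslant b\,\mu_m(W).
\end{equation}
Then, for $j\leqslant N$,
\[
\E\Vert\widehat P_m\beta_j\Vert^2\leqslant C\,\frac{an\nu_j+b\log n}{d}+e^{-d/120}.
\]
\end{Theo}

\begin{Rmq}
The number $b$ measures the degrees of freedom of the smoother. For slicing with $H\geqslant m$ nonempty slices, $W$ is a projector, so $a=1$ and $b=H$. With $m=H$, the theorem applies to the whole span of the slice means.

For $k$-NN with uniform weights and $k\leqslant n/(3m)$, one can take $a=6$ and $b=3n/k$. Indeed, $\Tr W=n/k$. The row sums of $S$ are $1$ and its column sums are at most $2$, so $\mu_1(W)\leqslant2$. Finally, a vector which is constant on each of $m$ disjoint blocks of $3k$ consecutive ranks, and zero elsewhere, is reproduced by $S$ on the middle third of each block. Hence $\mu_m(W)\geqslant1/3$.
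\end{Rmq}

\begin{Theo}\label{t4}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, if $\nu_N>0$, the nearest neighbors estimator defined by \eqref{kr} satisfies
\[
\PP\Big(\mathcal D^2>\frac{d\log^7n}{n\nu_N}\Big)\leqslant\frac{C}{\log n}.
\]
\end{Theo}

\begin{Cor}\label{cor}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, let $n\to\infty$ with $L/\sigma$ fixed, where $d\leqslant n$, $N$ and $F$ may depend on $n$. Put $N^*=\theta^{-1}\log(n/d)$.

\textup{(i)} In the setting of Theorem \ref{t3}, with $a=O(1)$ and $b=o(d/\log n)$, we have $\E\Vert\widehat P_m\beta_j\Vert^2\to0$, uniformly over all links and all $j$ with $N^*+3\theta^{-1}\log\log n\leqslant j\leqslant N$.

\textup{(ii)} If $N\leqslant N^*-14\,\theta^{-1}\log\log n$, there are links with $\nu_N>0$ for which the estimator defined by \eqref{kr} satisfies $\mathcal D\to0$ in probability.
\end{Cor}

\noindent Part (i) concerns the estimators \eqref{hat}. It is not a lower bound for methods that use higher inverse moments or forward regression.

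\section{Numerical illustration}\label{num}

\noindent Table \ref{tab} evaluates the formulas; no simulation is involved. Asymptotically, and for the most favourable link, each further direction multiplies the required sample size by $e^\theta$. A tenfold increase of $n$ therefore gains $(\log10)/\theta$ directions.

\begin{table}[htbp]
\centering
\caption{Values of the rates.}\label{tab}
\begin{tabular}{cccccc}
\hline\hline
$L/\sigma$ & $1/2$ & $1$ & $2$ & $5$ & $10$\\
\hline
$\rho$ & 0.200 & 0.500 & 0.800 & 0.962 & 0.990\\
$e^{-\theta}$ & 0.101 & 0.268 & 0.500 & 0.754 & 0.868\\
$(\log10)/\theta$ & 1.00 & 1.75 & 3.32 & 8.17 & 16.3\\
\hline\hline
\end{tabular}
\end{table}

Model 1 of \cite{bnn} has $L=2$ and $\sigma=1$. It attains the bound $\nu_1\leqslant4/5$, and at this noise level $e^\theta=2$. As $\sigma/L\to0$, we have $\theta\sim\sqrt2\,\sigma/L$ whereas $\log(1/\rho)\sim\sigma^2/L^2$. The rates of linear and nonlinear SIR are then of different orders.

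\section{Proofs}\label{proofs}

\noindent Dividing $Y$ by $\sigma$, we assume $\sigma=1$. Let $\phi_s$ be the density of $\mathcal N(0,s)$, $\phi=\phi_1$, $\Phi$ the standard normal distribution function and $\bar\Phi=1-\Phi$. We will use the bound $\min(\Phi,\bar\Phi)\leqslant2\phi$. For $0\leqslant s\leqslant1$, put
\[
T=F(\beta_1^\top X,\ldots,\beta_N^\top X),\qquad Y_s=T+\sqrt s\,\varepsilon,\qquad v=v(s)=L^2+s.
\]
Then $Y_s$ is a $\sqrt v$-Lipschitz function of a standard normal vector. By the Gaussian isoperimetric inequality \cite{ledoux}, $\PP(Y_s\leqslant y)\geqslant\Phi(z)$ implies $\PP(Y_s\leqslant y+t\sqrt v)\geqslant\Phi(z+t)$ for $t\geqslant0$. Hence
\[
\tau_s(z)=\inf\{y:\PP(Y_s\leqslant y)\geqslant\Phi(z)\}
\]
is nondecreasing and $\sqrt v$-Lipschitz, and maps $\mathcal N(0,1)$ to the law of $Y_s$. Subtracting a constant from $F$, we assume $\tau_0(0)=0$.

For $s>0$, $Y_s$ has the positive smooth density $f_s(y)=\E\phi_s(y-T)$, and $\tau_s$ is a diffeomorphism of $\R$. We put
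\[
V_s=-\log f_s,\qquad q_s=\sqrt{2\pi s}\,f_s .
\]
For a square integrable function $\xi$ of $X$, we set
\[
g_s^\xi(y)=\E[\xi\,\phi_s(y-T)]=\E(\xi\vert Y_s=y)f_s(y),
\]
so that $g_s^\xi=g_{s_0}^\xi*\phi_{s-s_0}$ for $s>s_0>0$. Primes denote derivatives in the space variable, and dots denote derivatives in $s$.

\subsection{Preliminary lemmas}

\begin{Lem}\label{l1}
Under Assumptions \ref{a1} to \ref{a3}, for $0<s\leqslant1$ and $y\in\R$:

\textup{(i)} $q_s(y)\leqslant\min(1,3e^{-y^2/2v})$;

\textup{(ii)} $V_s''(y)\leqslant1/s$ and $V_s'(y)^2-V_s''(y)\geqslant y^2/v^2-2/v-1/s$;

\textup{(iii)} $\Vert\E(X\vert Y_s=y)\Vert^2\leqslant2\log(1/q_s(y))$ and $V_1'(y)^2\leqslant2\log(1/q_1(y))$.
\end{Lem}

\begin{proof}
Statements (i) and (ii) involve only the law of $T$. For them we may take $T=\tau_0(Z)$ with $Z$ standard normal, so that $|T|\leqslant L|Z|$.

(i) We have $q_s(y)=\E e^{-(y-T)^2/2s}\leqslant1$, and
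\[
q_s(y)\leqslant\PP(L|Z|>|y|)+2\,\E e^{-(|y|-LZ)^2/2s}\leqslant e^{-y^2/2L^2}+2\sqrt{s/v}\,e^{-y^2/2v}.
\]

(ii) Let $\E_y$ denote expectation given $Y_s=y$. Put $a=(\E_yZ^2)^{1/2}$ and $b=s^{-1}(\E_y(y-T)^2)^{1/2}$. Differentiation gives
\[
V_s''=s^{-1}-s^{-2}\Var(T\vert Y_s=y),\qquad V_s'^2-V_s''=f_s''/f_s=b^2-s^{-1}.
\]
The conditional density of $Z$ is proportional to $\exp\{-z^2/2-(y-\tau_0(z))^2/2s\}$. Integrating by parts, we get
\[
a^2=1+s^{-1}\E_y[Z\tau_0'(Z)(y-T)]\leqslant1+Lab,
\]
whence $a^2\leqslant2+L^2b^2$. Moreover, $|y|\leqslant La+sb$. Therefore
\[
y^2\leqslant v(a^2+sb^2)\leqslant v(2+vb^2),
\]
which is the required bound on $b^2$.

(iii) The conditional law of $X$ has density at most $1/q_s(y)$ with respect to the law of $X$. Jensen's inequality and Gaussian concentration give
\[
e^{u^\top\E_yX}\leqslant\E e^{u^\top X}/q_s(y)\leqslant e^{\Vert u\Vert^2/2}/q_s(y),
\]
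and we take $u=\E_yX$. For $s=1$, we have $V_1'(y)=\E_y(y-T)$, so $e^{V_1'(y)^2/2}\leqslant\E_ye^{(y-T)^2/2}=1/q_1(y)$.
\end{proof}

\noindent For $-\infty\leqslant x<x'\leqslant\infty$, let $\lambda(x,x')$ be the lowest Dirichlet eigenvalue of $w\mapsto-w''+y^2w$ on $(x,x')$. By scaling, for $\omega>0$ and $w\in C_c^\infty(x,x')$,
\begin{equation}\label{scale}
\int(w'^2+\omega^2y^2w^2)\geqslant\omega\,\lambda(\sqrt\omega\,x,\sqrt\omega\,x')\int w^2.
\end{equation}
Let $h_0,h_1,\ldots$ be the Hermite functions. They are orthonormal in $L^2(\R)$, bounded by $1$, and satisfy $-h_j''+y^2h_j=(2j+1)h_j$. The weights in the next lemma are those used in the theory of critical partitions \cite{bks}.

\begin{Lem}\label{l2}
For every $j\geqslant1$ there are positive numbers $p_0,\ldots,p_j$ with sum $1$ such that, whenever $-\infty=x_0<x_1<\cdots<x_j<x_{j+1}=\infty$,
\[
\sum_{i=0}^jp_i\,\lambda(x_i,x_{i+1})\geqslant2j+1.
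\]
\end{Lem}

\begin{proof}
Let $z_1<\cdots<z_j$ be the zeros of $h_j$, let $z_0=-\infty$ and $z_{j+1}=\infty$, and put $p_i=\int_{z_i}^{z_{i+1}}h_j^2$. For a convex potential, the lowest Dirichlet eigenvalue is convex under Minkowski combinations of domains \cite[Section 6]{bl}. The sum is thus a convex function of $(x_1,\ldots,x_j)$.

The normalized ground state on $(z_i,z_{i+1})$ is $|h_j|/\sqrt{p_i}$, with eigenvalue $2j+1$. So the sum equals $2j+1$ at $(z_1,\ldots,z_j)$. By Hadamard's formula, $\partial_x\lambda=w'(x)^2$ and $\partial_{x'}\lambda=-w'(x')^2$, where $w$ is the normalized ground state. The $i$-th partial derivative of the sum at this point is therefore $-h_j'(z_i)^2+h_j'(z_i)^2=0$. By convexity, the point is a global minimum.
\end{proof}

\noindent We now come to the main step. Fix $0<s_0<1$ and a $C^1$ function $\gamma:[s_0,1]\to[0,1]$, and define
\begin{equation}\label{U}
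\Vert g\Vert_s^2=\int g^2e^{2\gamma(s)V_s},\qquad U_s=-2\dot\gamma V_s+\gamma(1-\gamma)(V_s'^2-V_s'')-\gamma^2V_s''.
\end{equation}

\begin{Lem}\label{l3}
Let $\omega\geqslant0$ and $\kappa$ be continuous on $[s_0,1]$. Suppose that for each $s$ there is an increasing bijection $\chi_s$ of $[-\infty,\infty]$ such that
\begin{equation}\label{form}
\int(w'^2+U_sw^2)\geqslant\big\{\omega(s)\lambda(\chi_s(x),\chi_s(x'))-\kappa(s)\big\}\int w^2
\end{equation}
for all $x<x'$ and $w\in C_c^\infty(x,x')$. Then, for $j\geqslant1$, every $(j+1)$-dimensional space of functions with finite norm $\Vert\cdot\Vert_{s_0}$ contains some $g\neq0$ such that
\[
\Vert g*\phi_{1-s_0}\Vert_1^2\leqslant\vartheta\,\Vert g\Vert_{s_0}^2,\qquad \vartheta=\exp\Big(-\int_{s_0}^1\{(2j+1)\omega-\kappa\}\,ds\Big).
\]
\end{Lem}

\begin{proof}
Write $g_s=g*\phi_{s-s_0}$ and $g_{s_0}=g$. We use two classical facts on total positivity.

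\smallskip
\noindent(a) If $g\neq0$ is bounded, piecewise continuous and has $m$ sign changes, then $g*\phi_t$ has at most $m$ real zeros, counted with multiplicity. This is Descartes' rule for Laplace transforms, see \cite[Chapter 5]{karlin}.

\smallskip
\noindent(b) For a continuous, symmetric, strictly totally positive kernel on a compact interval, a nonzero combination of the first $j+1$ eigenfunctions has at most $j$ zeros in the interior of the interval \cite{kellogg,pinkus}.

\medskip
\noindent\textit{Step 1: energy on nodal intervals.} Let $g$ be bounded with compact support. Suppose that, for every $s\in(s_0,1]$, $g_s$ has exactly $j$ zeros $x_1(s)<\cdots<x_j(s)$, all simple. They are smooth in $s$ by the implicit function theorem. With $x_0=-\infty$ and $x_{j+1}=\infty$, put
\[
\Psi=\gamma V_s,\qquad w_s=g_se^{\Psi},\qquad m_i(s)=\int_{x_i(s)}^{x_{i+1}(s)}w_s^2.
\]
For some $K$ independent of $s$ and $y$, we have
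\[
e^{\Psi}\leqslant Ke^{(|y|+K)^2/2s},\qquad |g_s|\leqslant Ke^{-(|y|-K)_+^2/2(s-s_0)}.
\]
Since $1/(s-s_0)\geqslant1/s+s_0$, the functions $w_s$ have a common Gaussian majorant. Also $\E_y(y-T)^2\leqslant\E(y-T)^2$, so $V_s$, $V_s'$ and $V_s''$ grow at most quadratically. The derivatives of $w_s$ needed below thus have Gaussian decay, locally uniformly in $s>s_0$. This justifies the following computation, and extends \eqref{form} to $w_s$ on each nodal interval.

We have $\dot g_s=g_s''/2$ and $2\dot V_s=V_s''-V_s'^2$, and $g_s$ vanishes at the finite endpoints. Integrating over the $i$-th interval, we obtain
\[
\dot m_i=\int(g_sg_s''+2\dot\Psi g_s^2)e^{2\Psi}=\int\{-w_s'^2+(\Psi'^2+2\dot\Psi)w_s^2\}=-\int(w_s'^2+U_sw_s^2).
\]
By \eqref{form} and Lemma \ref{l2}, whose weights do not depend on $s$,
\begin{equation}\label{decay}
\frac{d}{ds}\sum_{i=0}^jp_i\log m_i(s)\leqslant-(2j+1)\omega(s)+\kappa(s).
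\end{equation}

\medskip
\noindent\textit{Step 2: reduction to a Chebyshev space.} Suppose that the lemma fails, so that $\Vert g_1\Vert_1^2>\vartheta$ on the unit sphere of some $(j+1)$-dimensional space. This space lies in $L^2(\R)$, because $f_{s_0}$ is bounded. By compactness of the sphere, the strict inequality survives when the integral defining $\Vert g_1\Vert_1^2$ is restricted to a large interval $J_1=[-M,M]$. It then also survives when $g$ is set to zero outside a large compact interval $J_0$.

Consider the operator $\mathcal A:g\mapsto g_1$ from $L^2(J_0,e^{2\gamma(s_0)V_{s_0}})$ to $L^2(J_1,e^{2\gamma(1)V_1})$. We have shown that the first $j+1$ eigenvalues of $\mathcal A^*\mathcal A$ exceed $\vartheta$. The Gaussian kernel is strictly totally positive, and this property is preserved by composition and by multiplication by positive functions. Hence (b) applies to $\mathcal A^*\mathcal A$.

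We obtain a $(j+1)$-dimensional space $\mathcal V$ of continuous functions on $J_0$, extended by zero outside $J_0$. Each nonzero $g\in\mathcal V$ has at most $j$ zeros in the interior of $J_0$ and satisfies $\Vert\mathcal Ag\Vert^2>\vartheta\Vert g\Vert_{s_0}^2$. By (a), $g_s$ has at most $j$ zeros, with multiplicity, for every $s>s_0$.

\medskip
\noindent\textit{Step 3: equalizing the losses.} Consider the simplex
\[
\Delta=\{t:\ -M=t_0\leqslant t_1\leqslant\cdots\leqslant t_j\leqslant t_{j+1}=M\}.
\]
For $t\in\Delta$, require $g_1$ to vanish at $t_1,\ldots,t_j$, with multiplicity. Written with divided differences, these are $j$ linear conditions on $g\in\mathcal V$ which depend continuously on $t$. Their solution space has dimension exactly one, since otherwise we could impose a further zero. It is spanned by some $g^t$ with $\Vert g^t\Vert_{s_0}=1$, which is continuous in $t$ up to sign.

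By (a), $g^t$ has at least $j$ sign changes. It therefore has exactly $j$ zeros in the interior of $J_0$ and changes sign at each, so these zeros are continuous in $t$. The energies $m_0^t,\ldots,m_j^t$ of $g^t$ on its nodal intervals at time $s_0$ are thus positive and continuous in $t$, and their sum is $1$. Define
\[
\varrho_i(t)=\frac1{m_i^t}\int_{t_i}^{t_{i+1}}(g_1^t)^2e^{2\gamma(1)V_1},\qquad 0\leqslant i\leqslant j.
\]
The function $\varrho_i$ is continuous, and vanishes exactly when the barycentric coordinate $(t_{i+1}-t_i)/2M$ vanishes. Every $t$ therefore belongs to a closed set $\{\varrho_i=\max_l\varrho_l\}$ for some $i$ whose coordinate is positive. By the Knaster--Kuratowski--Mazurkiewicz lemma, these $j+1$ sets have a common point $t$. At this point all the $\varrho_i$ take the same value $\varrho$, the $t_i$ are distinct, and
\[
\varrho=\sum_i\varrho_im_i^t=\Vert\mathcal Ag^t\Vert^2>\vartheta.
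\]

\medskip
\noindent\textit{Step 4: conclusion.} Take $g=g^t$. The zeros of $g_1$ are exactly $t_1,\ldots,t_j$, and they are simple. For $s_0<s<1$, we have $g_1=g_s*\phi_{1-s}$, so $g_s$ has at least $j$ sign changes by (a). It thus has exactly $j$ zeros, all simple, and Step 1 applies.

As $s\downarrow s_0$, $g_s$ converges to $g$ in the interior of $J_0$. Its zeros therefore converge to the $j$ sign changes of $g$, and $m_i(s)\to m_i^t$ by dominated convergence. Since $m_i(1)\geqslant\varrho\,m_i^t$, integrating \eqref{decay} gives $\log\varrho\leqslant\log\vartheta$, a contradiction.
\end{proof}

\noindent The next lemma constructs almost linear links with prescribed inverse regression curves.

\begin{Lem}\label{l4}
Let $0<\eta\leqslant1/5$, and let $r_2,\ldots,r_N$ be continuous functions with $\int r_l\phi=0$ and $\sum_l|r_l|\leqslant\eta$. There is a $(1+5\eta)$-Lipschitz function $\zeta:\R^N\to\R$ such that, if $G$ is standard normal in $\R^N$, then $Z=\zeta(G)$ is standard normal and
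\[
|Z-G_1|\leqslant8\eta,\qquad \E(G_l\vert Z)=e^{-1/2}r_l(Z)\quad(2\leqslant l\leqslant N).
\]
\end{Lem}

\begin{proof}
For $x\in\R^N$, the function $\pi_x(z)=\phi(z)\{1+\sum_{l\geqslant2}r_l(z)\sin x_l\}$ is a probability density lying between $(1-\eta)\phi$ and $(1+\eta)\phi$. Define $\zeta=\zeta(x)$ by
\[
\int_{-\infty}^{\zeta}\pi_x(z)\,dz=\Phi(x_1).
\]
Given $G_2,\ldots,G_N$, the variable $Z$ has density $\pi_G$. Its law and the conditional expectations follow from $\E\sin G_l=0$ and $\E(G_l\sin G_l)=e^{-1/2}$.

Both $\Phi(x_1)/\Phi(\zeta)$ and $\bar\Phi(x_1)/\bar\Phi(\zeta)$ lie in $[1-\eta,1+\eta]$. The function $\log(\Phi/\bar\Phi)$ has derivative at least $1/2$, so $|\zeta-x_1|\leqslant8\eta$. Next, $\phi(x_1)\leqslant(1+\eta)\phi(\zeta)$. This follows from the decrease of $\phi/\Phi$ if $x_1\geqslant\zeta$, and from the increase of $\phi/\bar\Phi$ otherwise. Finally,
\[
\sum_l\Big|\int_{-\infty}^\zeta r_l\phi\Big|\leqslant\eta\min(\Phi,\bar\Phi)(\zeta)\leqslant2\eta\phi(\zeta).
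\]
Implicit differentiation now gives $\sum_{l\geqslant1}|\partial_l\zeta|\leqslant(1+3\eta)/(1-\eta)\leqslant1+5\eta$.
\end{proof}

\noindent The last lemma bounds the derivative of each coordinate of $R$ relative to the size of that coordinate. Its proof uses a recursion of Jiang and Zhang \cite{jz}.

\begin{Lem}\label{l5}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, if $\nu_j\geqslant1/n$, then
\[
\int_{\{f_1\geqslant n^{-5}\}}(\beta_j^\top R')^2f_1\leqslant C\nu_j\log^3n.
\]
\end{Lem}

\begin{proof}
Put $\xi=\beta_j^\top X$, $g=g_1^\xi$, $\varpi=1/\max(f_1,n^{-5})$ and $K=\sqrt{10\log n}$. By Lemma \ref{l1}(iii), $|\varpi'|\leqslant K\varpi$. Let $a_k=(\int(g^{(k)})^2\varpi)^{1/2}>0$. We have $g^{(k)}/f_1=\pm\E(\xi H_k(\varepsilon)\vert Y=\cdot)$, where $H_k$ is the monic Hermite polynomial. Hence $a_0^2\leqslant\nu_j$ and $a_k^2\leqslant k!$.

Integration by parts gives $a_k^2\leqslant a_{k-1}(a_{k+1}+Ka_k)$, that is, $a_{k+1}/a_k\geqslant a_k/a_{k-1}-K$. It follows that $(a_1/a_0-kK)_+^k\leqslant a_k/a_0$, and so
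\[
a_1\leqslant kKa_0+\sqrt k\,a_0^{1-1/k}.
\]
Taking $k=\lceil\log n\rceil$ yields $a_1^2\leqslant C\nu_j\log^3n$. Since $\beta_j^\top R'=g'/f_1+V_1'\beta_j^\top R$, the integral in the lemma is at most $2a_1^2+2K^2\nu_j$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
Take $\gamma\equiv1/2$. Then $U_s=V_s'^2/4-V_s''/2$ and $\Vert g_s^\xi\Vert_s^2=\E[\E(\xi\vert Y_s)^2]$. For $w\in C_c^\infty(x,x')$, put $u=w/\sqrt{f_s}$ and $\tilde w=(u\circ\tau_s)\sqrt\phi$. We have $\int\tilde w^2=\int w^2$. Integrating by parts and using $\tau_s'\leqslant\sqrt v$, we get
\[
\int(w'^2+U_sw^2)=\int u'^2f_s\geqslant\frac1v\int(u\circ\tau_s)'^2\phi=\frac1v\int\Big\{\tilde w'^2+\Big(\frac{z^2}4-\frac12\Big)\tilde w^2\Big\}.
\]
By \eqref{scale}, condition \eqref{form} holds with $\omega=\kappa=1/(2v)$ and $\chi_s=\tau_s^{-1}/\sqrt2$. This gives $\vartheta=\{(L^2+s_0)/(L^2+1)\}^j$.

We may assume that $\psi(X)$ is centered and that $\mu=\mu_j(\Lambda_\psi)$ is positive. Note that $\mu\leqslant1$. Let $\xi=\alpha_0+\alpha^\top\psi(X)$, where $\alpha_0\in\R$ and $\alpha$ is in the span of $j$ leading eigenvectors of $\Lambda_\psi$. Then
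\[
\Vert g_1^\xi\Vert_1^2\geqslant\mu(\alpha_0^2+\Vert\alpha\Vert^2)\geqslant\mu\,\E\xi^2\geqslant\mu\Vert g_{s_0}^\xi\Vert_{s_0}^2.
\]
In particular, the functions $g_{s_0}^\xi$ form a space of dimension $j+1$. Lemma \ref{l3} gives $\mu\leqslant\vartheta$, and letting $s_0\to0$ proves the bound.

The choice $\psi(X)=X$ is allowed, since $\Cov(X)\preceq I_d$ by the Gaussian Poincar\'e inequality. The equality case follows from the identity $\E(H_k(Z)\vert Y)=\rho^{k/2}H_k(Y/\sqrt{L^2+1})$, valid for $Y=LZ+\varepsilon$ with $Z$ standard normal. \hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}\label{pt2}

\noindent\textit{Part (i).} We let $\gamma$ decrease from $1$ to $1/2$. Put
\[
A=L^2e^{-\theta}\sinh\theta,\qquad B=L^2e^{\theta}\sinh\theta.
\]
From $L^2\cosh\theta=L^2+1$, we obtain
\[
A+1=(L^2+1)(1-e^{-\theta}),\qquad B-1=(L^2+1)(e^\theta-1).
\]
Note that $0<A<L^2$ and $B>1$. For $0\leqslant s\leqslant1$, define
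\[
\gamma(s)=\frac v2\Big(\frac1{A+s}-\frac1{B-s}\Big),\qquad \omega(s)=\frac12\Big(\frac1{A+s}+\frac1{B-s}\Big).
\]
Then $\gamma(0)=1$ and $\gamma(1)=1/2$. Also $\dot\gamma<0$ on $[0,1]$, because $v/(A+s)$ has a negative derivative and $v/(B-s)$ a positive one. Direct computation gives
\begin{equation}\label{ric}
-\frac{\dot\gamma}v+\frac{\gamma(1-\gamma)}{v^2}=-\frac d{ds}\Big(\frac\gamma v\Big)-\Big(\frac\gamma v\Big)^2=\omega^2
\end{equation}
and
\begin{equation}\label{int}
2\int_0^1\omega\,ds=\log\frac{(A+1)B}{A(B-1)}=\theta.
\end{equation}
Inserting Lemma \ref{l1}(i) and (ii) into \eqref{U} and using \eqref{ric}, we find
\[
U_s(y)\geqslant\omega(s)^2y^2-\kappa(s),\qquad \kappa(s)=\frac1s+\frac2v+2|\dot\gamma(s)|\log\frac3{\sqrt{2\pi s}}.
\]
By \eqref{scale}, condition \eqref{form} holds with $\chi_s(y)=\sqrt{\omega(s)}\,y$.

We may assume $j\geqslant2$ and $\nu_j>0$. Take $s_0=1/j$ and $\alpha=2-2\gamma(s_0)$, so that $c/j\leqslant\alpha\leqslant C/j$. Let $\xi=u^\top X$ with $\Vert u\Vert=1$. By Lemma \ref{l1}(iii) and (i),
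\[
\Vert g_{s_0}^\xi\Vert_{s_0}^2=\int\E(\xi\vert Y_{s_0}=y)^2f_{s_0}^\alpha\leqslant C\int q_{s_0}^\alpha\log\frac1{q_{s_0}}\leqslant\frac C\alpha\int q_{s_0}^{\alpha/2}\leqslant Cj^{3/2}.
\]
On the other hand, $\Vert g_1^\xi\Vert_1^2=u^\top\Lambda u$. Apply Lemma \ref{l3}, with $j-1$ in place of $j$, letting $u$ range over the span of $j$ leading eigenvectors of $\Lambda$. By \eqref{int},
\[
\int_{s_0}^1\{(2j-1)\omega-\kappa\}\,ds\geqslant\theta j-\log j-C.
\]
Hence $\nu_j\leqslant Cje^{-\theta j}\cdot j^{3/2}$, as claimed.

\medskip
\noindent\textit{Part (ii).} Let $L_N=L/(1+1/N)$, and define $\theta_N>0$ by $\cosh\theta_N=1+L_N^{-2}$. Then $\theta\leqslant\theta_N\leqslant\theta+C/N$. Put
\[
a=\coth\theta_N,\qquad e_k(z)=a^{1/4}h_k(\sqrt a\,z),\qquad \mathcal E_k=\operatorname{span}(e_0,\ldots,e_k).
\]
By the three-term recurrence for the Hermite functions, every $h\in\mathcal E_k$ satisfies
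\begin{equation}\label{mom}
\int(1+|z|)|h|\leqslant C\Vert(1+z^2)h\Vert_{L^2}\leqslant C(k+1)\Vert h\Vert_{L^2}.
\end{equation}

Suppose that $Y=L_NZ+\varepsilon$ with $Z$ standard normal and independent of $\varepsilon$. Two conditionally independent copies of $Z$ given $Y$ are jointly normal with correlation $1/\cosh\theta_N$. By Mehler's formula, their density is
\[
\frac a{2\pi}\exp\Big\{-\frac{a^2}2\Big(z^2+\tilde z^2-\frac{2z\tilde z}{\cosh\theta_N}\Big)\Big\}=\frac{\sqrt{1+e^{-2\theta_N}}}{2\sqrt\pi}\sum_{k\geqslant0}e^{-k\theta_N}e_k(z)e_k(\tilde z).
\]
If $r$ has at most linear growth, \eqref{mom} allows us to integrate termwise against $r(z)r(\tilde z)$. This gives
\begin{equation}\label{meh}
\E[\E(r(Z)\vert Y)^2]\geqslant c\,e^{-\theta N}[r]^2,\qquad\text{where }[r]^2=\sum_{k=0}^N\Big(\int re_k\Big)^2.
\end{equation}

Since $\dim\mathcal E_N=N+1$, there are orthonormal functions $r_2,\ldots,r_N$ in $\mathcal E_N$ which are orthogonal to $e_1$ and to $\phi$. They satisfy $\sum_lr_l^2\leqslant\sum_{k\leqslant N}e_k^2\leqslant CN$, so $\sum_l|r_l|\leqslant C_1N$ for some constant $C_1$. Let $\eta=\eta_0/N$ and $\delta=\eta/(C_1N)$, where $\eta_0\leqslant1/5$ is a small constant.

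Apply Lemma \ref{l4} to the functions $\delta r_l$, with $G=(\beta_1^\top X,\ldots,\beta_N^\top X)^\top$, and take $F=L_N\zeta$. This link is $L$-Lipschitz. The function $r_1(z)=\E(G_1\vert Z=z)$ satisfies $|r_1(z)-z|\leqslant8\eta$. Since $|\int ze_1|\geqslant c$, we have $|\int r_1e_1|\geqslant c$ if $\eta_0$ is small enough. Moreover, $[r_1]\leqslant CN$ by \eqref{mom}.

For a unit vector $u\in\R^N$, we have $\E(u^\top G\vert Z)=r(Z)$ with
\[
r=u_1r_1+e^{-1/2}\delta\sum_{l\geqslant2}u_lr_l.
\]
Testing against $e_1$ gives $|u_1|\leqslant C[r]$. The triangle inequality then gives
\[
e^{-1/2}\delta\Big(\sum_{l\geqslant2}u_l^2\Big)^{1/2}\leqslant[r]+|u_1|\,[r_1]\leqslant CN[r].
\]
As $\delta\geqslant cN^{-2}$, we conclude that $[r]\geqslant cN^{-3}$. Finally, $\E(u^\top G\vert Y)=\E(r(Z)\vert Y)$, so \eqref{meh} yields $\nu_N\geqslant cN^{-6}e^{-\theta N}$. \hfill$\Box$

\medskip
\noindent\textit{Proof of the claim in Remark \ref{laplace}.} Let $X$ be standard normal and let $\varepsilon$ have density $e^{-|x|}/2$. Apply Lemma \ref{l4} with $\eta=1/32$ and $r_l(z)=\eta N^{-1}\sin(3lz)$, and take $F=L\zeta/2$. For a unit vector $u$, put $\tilde u_1=u_1$ and $\tilde u_l=e^{-1/2}\eta u_l/N$ for $l\geqslant2$. Define
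\[
p(z)=\tilde u_1z+\sum_{l\geqslant2}\tilde u_l\sin(3lz),\qquad t(y)=\frac{2\tilde u_1y}L+\sum_{l\geqslant2}\tilde u_l\Big(1+\frac{36l^2}{L^2}\Big)\sin\frac{6ly}L.
\]
Then $\E(t(Y)\vert X)=p(Z)$ and $\E t(Y)^2\leqslant CN^5\Vert\tilde u\Vert^2$. We have $\E(Z\sin xZ)=xe^{-x^2/2}$ and $2\E(\sin xZ\sin x'Z)=e^{-(x-x')^2/2}-e^{-(x+x')^2/2}$. Diagonal dominance therefore gives $\E p(Z)^2\geqslant\Vert\tilde u\Vert^2/4$.

Since $|\E(u^\top G\vert Z)-p(Z)|\leqslant\Vert\tilde u\Vert/4$, it follows that $\E[u^\top G\,t(Y)]\geqslant\Vert\tilde u\Vert^2/8$. By the Cauchy--Schwarz inequality, $\E[\E(u^\top G\vert Y)^2]\geqslant cN^{-5}\Vert\tilde u\Vert^2\geqslant cN^{-7}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}
Let $\mathbf X$ be the $n\times d$ matrix of predictors, $\mathbf Y=(Y_1,\ldots,Y_n)$, and $M=\mathbf X^\top W\mathbf X=n\widehat\Lambda_n$. Since $M\succeq0$,
\[
\mu_m(M)\Vert\widehat P_m\beta_j\Vert^2\leqslant\beta_j^\top M\beta_j.
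\]
Let $\mathbf G$ be the $n\times(d-N)$ matrix of coordinates orthogonal to the EDR space, and let the columns of $O$ be $m$ leading orthonormal eigenvectors of $W$. Then $O^\top\mathbf G$ is a standard normal matrix, because $\mathbf G$ is independent of $\mathbf Y$. Its least singular value is at least $\sqrt{d-N}-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$, see \cite[Theorem II.13]{ds}. Taking $t=0.13\sqrt d$, we get, with probability at least $1-e^{-d/120}$,
\[
\mu_m(M)\geqslant\mu_m(\mathbf G^\top W\mathbf G)\geqslant\mu_m(W)\,d/4.
\]
Given $\mathbf Y$, the variables $\xi_i=\beta_j^\top X^{(i)}$ are independent. Therefore
\[
\E(\beta_j^\top M\beta_j\vert\mathbf Y)\leqslant\mu_1(W)\sum_i(\beta_j^\top R(Y_i))^2+\Tr W\cdot\E\big(\max_i\xi_i^2\,\big\vert\,\mathbf Y\big).
\]
Divide by $\mu_m(W)$, use \eqref{ab} and take expectations. Since $\E\max_i\xi_i^2\leqslant C\log n$, the theorem follows. \hfill$\Box$

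\subsection{Proofs of Theorem \ref{t4} and Corollary \ref{cor}}
Put $\ell=\log n$; we may assume that $n$ is large. Since $\mathcal D^2\leqslant2d$, we may also assume $n\nu_N\geqslant\ell^7/2$. Theorem \ref{t1} then gives $N\leqslant C\ell$.

Write $S\mathbf X=\Theta+\Xi$ with $\Theta=S\,\E(\mathbf X\vert\mathbf Y)$, so that $\Theta=\Theta P$. Let $\Vert\cdot\Vert_F$ be the Frobenius norm. By definition of $\widehat P_N$,
\[
\Vert S\mathbf X(I-\widehat P_N)\Vert_F\leqslant\Vert S\mathbf X(I-P)\Vert_F\leqslant\Vert\Xi\Vert_F.
\]
Consequently,
\begin{equation}\label{pert}
\tfrac12\mu_N(\Theta^\top\Theta)\,\mathcal D^2\leqslant\Vert\Theta(I-\widehat P_N)\Vert_F^2\leqslant4\Vert\Xi\Vert_F^2.
\end{equation}
We have $\Tr W=\sum_r1/k_r\leqslant C\ell^5$. By conditional independence,
\[
\E\Vert\Xi\Vert_F^2\leqslant\Tr W\cdot\E\max_i\Vert X^{(i)}\Vert^2\leqslant Cd\ell^6.
\]
In view of \eqref{pert} and Markov's inequality, it suffices to prove that $\mu_N(\Theta^\top\Theta)\geqslant n\nu_N/8$ with probability at least $1-C/\ell$.

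Let $Q=(\nu_j^{-1/2}\beta_j^\top R)_{j\leqslant N}$, so that $\E[Q(Y)Q(Y)^\top]=I_N$. Let $\mathbf Q$ be the matrix with rows $Q(Y_i)^\top$. The required bound follows from the two inequalities
\begin{equation}\label{two}
\mu_N(\mathbf Q^\top\mathbf Q)\geqslant n/2,\qquad \Vert S\mathbf Q-\mathbf Q\Vert_F^2\leqslant n/8.
\end{equation}

\medskip
\noindent\textit{The first inequality.} Put $\Gamma=\{f_1\geqslant n^{-4}\}$. By Lemma \ref{l1}, $\Vert Q\Vert^2\leqslant2\nu_N^{-1}\log(1/q_1)$, and $f_1\leqslant n^{-2}q_1^{1/2}$ outside $\Gamma$. Hence $\PP(Y\notin\Gamma)\leqslant Cn^{-2}$ and
\[
\E\Vert Q(Y)\Vert^4\leqslant8\ell N/\nu_N+C(n\nu_N)^{-2}\leqslant C\ell^2/\nu_N.
\]
Thus $\E\Vert n^{-1}\mathbf Q^\top\mathbf Q-I_N\Vert_F^2\leqslant C\ell^{-5}$, and the first inequality in \eqref{two} fails with probability at most $C\ell^{-5}$.

\medskip
\noindent\textit{The second inequality.} Write $Y_i=\tau_1(\Phi^{-1}(u_i))$ with independent uniform variables $u_i$. The map $\tau_1\circ\Phi^{-1}$ has derivative at most $C/\min(u,1-u)$. By the union and Chernoff bounds, with probability at least $1-C/n$, all spacings of the $u_i$ are at most $2\ell/n$ and
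\[
\min(u_{(r)},1-u_{(n+1-r)})\geqslant r/2n\qquad\text{for all }r>\ell^4.
\]
Let $r\leqslant(n+1)/2$. If $k_r=1$, the neighborhood of $Y_{(r)}$ has radius zero. Otherwise $r>\ell^4$, and on the above event its radius is at most
\[
Y_{(r+k_r-1)}-Y_{(r)}\leqslant\frac{Cn}r\cdot\frac{2\ell(k_r-1)}n\leqslant C\ell^{-3}=:h.
\]
The other ranks are treated symmetrically. On this event,
\[
\Vert S\mathbf Q-\mathbf Q\Vert_F^2\leqslant\sum_iD(Y_i),\qquad D(y)=h\int_{y-h}^{y+h}\Vert Q'\Vert^2.
\]
The function $\log\max(f_1,n^{-5})$ is $\sqrt{10\ell}$-Lipschitz. So $f_1(y')\geqslant f_1(y)/2$ whenever $y\in\Gamma$ and $|y'-y|\leqslant h$. By Fubini's theorem and Lemma \ref{l5},
\[
\E[D(Y)\mathbf 1_{\{Y\in\Gamma\}}]\leqslant4h^2\int_{\{f_1\geqslant n^{-5}\}}\Vert Q'\Vert^2f_1\leqslant Ch^2N\ell^3\leqslant C\ell^{-2}.
\]
All the $Y_i$ lie in $\Gamma$ with probability at least $1-C/n$. By Markov's inequality, the second inequality in \eqref{two} therefore fails with probability at most $C\ell^{-2}$. This proves Theorem \ref{t4}.

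\medskip
For Corollary \ref{cor}(i), apply Theorem \ref{t2}(i) at the index $\lceil N^*+3\theta^{-1}\log\ell\rceil\leqslant C\ell$. It gives $n\nu_j/d\leqslant C\ell^{-1/2}$ for all the indices $j$ considered, and Theorem \ref{t3} concludes. For (ii), the links of Theorem \ref{t2}(ii) satisfy
\[
\frac{d\ell^7}{n\nu_N}\leqslant\frac{C\ell^{13}e^{\theta N}d}{n}\leqslant\frac C\ell,
\]
and Theorem \ref{t4} applies. \hfill$\Box$

\end{document}
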